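# Outer Bounds for the Parallel Relay-Eavesdropper Channel: A Correction and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit two converse theorems of Awan, Zaidi and Vandendorpe for the parallel relay-eavesdropper channel. Their outer bound for the discrete memoryless model is false as stated, as a channel with binary inputs shows. We give a short proof of the same inequalities for every discrete memoryless channel, with the relay's output added to the middle of the Markov chain. The proof yields the original statement when, given the inputs, the relay's output is independent of each of the other two outputs. Neither of these two conditions can be dropped. For the Gaussian model with independent noises, we prove their upper bound on the secrecy rate in full, without auxiliary random variables, a saddle point or an eigenvalue computation.

## I. Introduction

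Wyner [2] showed that channel noise can hide a message from an eavesdropper, and Csiszár and Körner [3] found the rate-equivocation region of the general discrete memoryless (DM) wiretap channel. Lai and El Gamal [4] added a trusted relay. Awan, Zaidi and Vandendorpe [1] extended that model to $L$ parallel subchannels. Their main converse results are an outer bound for the DM model [1, Theorem 1] and an upper bound for the Gaussian model [1, Theorem 3].

The proof of the first result bounds four quantities separately and uses the Csiszár sum identity twice. That identity can be replaced by a telescoping sum, as in [5, Lemma 17.12] and [6], which is the shortest route we know to converses of this type. The second result is deduced from the first by a minimax argument whose evaluation is referred to work on multi-antenna wiretap channels. In that literature, Khisti and Wornell [7], Shafiee, Liu and Ulukus [8], and Oggier and Hassibi [9] give the eavesdropper's signal to the destination and correlate the two noises. Identifying the right correlation takes generalized eigenvectors or matrix optimization. Liu and Shamai [10] use channel enhancement instead.

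A relay acts on what it hears, so it introduces a form of feedback. Feedback can turn channel noise into a secret key [11], [12]. In a related model, where the relay is itself an eavesdropper, Ekrem and Ulukus [13, Theorem 2] accordingly let the auxiliary variables depend on the relay's output. The bounds in [1] and [4] do not allow this dependence.

***Contributions.*** Theorem 1 of [1] cannot be proved at full strength, because it is false. Example 1 below has perfect secrecy at every rate below one bit, whereas the bound permits no positive equivocation rate. We have not seen this failure noted before.

We prove the inequalities of that theorem for all DM channels under a weaker Markov chain, of the kind used in [13]. We prove the theorem exactly as stated for channels with *independent relay noise* (Definition 3). The telescoping step is the known one. The further savings are that one auxiliary variable can be constant, which removes two of the four bounds, and that time and subchannel can be treated as a single index. One factorization then verifies the Markov chain.

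For the Gaussian model with independent noises, we prove Theorem 3 of [1] in full, without using the DM bound. The correlated-noise idea is that of [7]–[9]. The new ingredient is Lemma 1, which produces the correlation from a scalar regression and the Cauchy–Schwarz inequality. The inner bounds and the special cases in Sections III-D and IV of [1] are not treated here.

Section II concerns the DM model and Section III the Gaussian model. Section IV concludes, and the appendices prove the DM bound.

***Notations.*** On subchannel $l$, the source and relay inputs form the pair $X_l=(X_{1l},X_{2l})$. The destination, relay and eavesdropper receive $Y_l$, $Y_{1l}$ and $Z_l$, respectively; the last is called $Y_{2l}$ in [1]. A further subscript $i$ denotes time. Boldface letters collect all $L$ subchannels and all $n$ times. Logarithms are binary, and $\mathcal C(x)=\frac12\log(1+x)$.

## II. Discrete Memoryless Channel

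### A. Channel Model

*Definition 1:* The channel is specified by laws $p_l(y,y_1,z|x)$, $l=1,\dots,L$, on finite alphabets. Given the message, the past and the current inputs, the $L$ current output triples are independent and follow these laws.

*Definition 2:* A code of length $n$ has a message $W$, uniform on $\lceil 2^{nR}\rceil$ values, and a stochastic source encoder $W\to\mathbf X_1$. The relay's inputs at time $i$ are a function $f_i$ of its outputs before time $i$. The destination estimates $W$ from $\mathbf Y$. A pair $(R,R_e)$ is *achievable* if some sequence of codes has vanishing error probability and $H(W|\mathbf Z)\ge nR_e-o(n)$. Perfect secrecy means $R_e=R$.

For an achievable pair, $H(W|\mathbf Z)\le H(W)$ gives $R_e\le R$. Fano's inequality gives $H(W|\mathbf Y)=o(n)$, and hence

$$
nR\le I(W;\mathbf Y)+o(n),\qquad nR_e\le I(W;\mathbf Y)-I(W;\mathbf Z)+o(n). \tag{1}
$$

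*Definition 3:* The channel has *independent relay noise* if, for every $l$,

$$
p_l(y,y_1|x)=p_l(y|x)\,p_l(y_1|x),\qquad p_l(z,y_1|x)=p_l(z|x)\,p_l(y_1|x). \tag{2}
$$

This holds, for instance, if the three receivers have independent noises, or if the relay's output is a function of the inputs. The dependence between $Y_l$ and $Z_l$ is unrestricted.

### B. Outer Bound

The inequalities of [1, Theorem 1] are

$$
\begin{aligned}
R&\le\min\Big\{\sum_l I(V_{1l},V_{2l};Y_l),\ \sum_l I(V_{1l};Y_l,Y_{1l}|V_{2l})\Big\},\\
R_e&\le R,\\
R_e&\le\min\Big\{\sum_l I(V_{1l},V_{2l};Y_l|U_l),\ \sum_l I(V_{1l};Y_l,Y_{1l}|V_{2l},U_l)\Big\}-\sum_l I(V_{1l},V_{2l};Z_l|U_l),
\end{aligned}\tag{3}
$$

where $(Y_l,Y_{1l},Z_l)$ has law $p_l$ given $X_l$. That theorem asserts that every achievable pair satisfies (3) for some random variables with

$$
U_l\to(V_{1l},V_{2l})\to X_l\to(Y_l,Y_{1l},Z_l),\qquad l=1,\dots,L. \tag{4}
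$$

**Theorem 1:** Let $(R,R_e)$ be achievable over a DM parallel relay-eavesdropper channel.

1. The inequalities (3) hold for some finite-valued random variables such that $(Y_l,Y_{1l},Z_l)$ has law $p_l$ given $X_l$ and
$$
U_l\to(V_{1l},V_{2l})\to(X_l,Y_{1l})\to(Y_l,Z_l),\qquad l=1,\dots,L. \tag{5}
$$
2. If the channel has independent relay noise, the variables can be chosen to satisfy (4).

In both parts, $V_{2l}$ can be taken constant.

*Proof:* See Appendix I. ∎

**Remark 1:** Given any variables satisfying (3), put the pair $(V_{1l},V_{2l})$ in place of $V_{1l}$ and a constant in place of $V_{2l}$. The first entry of each minimum is unchanged, and the second becomes at least as large as the first. Thus the second entries never restrict the region. Under (4), the bound is that of a wiretap channel in which one sender controls both inputs. It takes no account of what the relay hears.

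### C. Counterexamples

Each example has $L=1$ and violates exactly one of the two conditions in (2).

*Example 1:* Let $X_1$ and $X_2$ be bits, and let $K$ be a uniform noise bit drawn afresh at each channel use. Set

$$
Y_1=(X_1,K),\qquad Y=(X_2,K),\qquad Z=X_2 .
$$

Under (4), $K$ is independent of $(U,V_1,V_2,X_1,X_2)$. Therefore $I(V_1,V_2;Y|U)=I(V_1,V_2;Z|U)$, and (3) forces $R_e\le0$.

Now fix $R<1$. For large $n$, label the messages by binary strings $(W_1,\dots,W_{n-1})$. The source sends $W_i$ at time $i$. The relay sends $0$ at time $1$ and $W_i\oplus K_i$ at time $i+1$. The destination knows $K_i$ and decodes without error. The eavesdropper sees a one-time pad, so $\mathbf Z$ is independent of $W$. Hence $(R,R)$ is achievable, contradicting [1, Theorem 1].

**Remark 2:** The proof in [1] fails where it asserts (4). Its variable $V_1$ at time $i$ contains $W$ and the eavesdropper's later outputs. In Example 1 these reveal the current noise $K_i$. The example also contradicts [4, Theorem 1], as stated in the arXiv version. Since $Y$ is a function of $(Y_1,X_2)$, it contradicts the capacity formula for degraded subchannels in [1, Remark 4] as well.

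*Example 2:* Let $X_1$ and $X_2=(A,B)$ be pairs of bits, and let $E,F$ be independent uniform noise bits. Set

$$
Y_1=(X_1,F),\qquad Y=(B,E,EA),\qquad Z=(B,F,FA).
$$

Given the inputs, $Y_1$ is independent of $Y$, while $Y$ and $Z$ have the same law. So (3) and (4) again force $R_e\le0$.

A bit $M$ can nevertheless be sent in three channel uses, with all unspecified inputs zero. First, the source sends $(M,G)$, where $G$ is a fresh uniform bit. Second, the relay sends $A=G$; let $E,F$ be the noise bits of this use. Third, the relay sends $B=G\oplus(1-F)M$.

The eavesdropper sees $G$ twice if $F=1$, and only $G\oplus M$ if $F=0$. Its observation is thus independent of $M$. The destination recovers $(1-F)M$ whenever $E=1$. Repeating the scheme gives a memoryless channel of positive capacity that leaks nothing, so an ordinary channel code achieves a positive rate with perfect secrecy.

## III. Gaussian Channel

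### A. Channel Model

The outputs are now

$$
\begin{aligned}
Y_{1l,i}&=X_{1l,i}+N_{1l,i},\\
Y_{l,i}&=X_{1l,i}+\sqrt{\rho_{1l}}\,X_{2l,i}+N_{l,i},\\
Z_{l,i}&=X_{1l,i}+\sqrt{\rho_{2l}}\,X_{2l,i}+N_{2l,i}.
\end{aligned}\tag{6}
$$

All noise variables are mutually independent, centered and Gaussian, with positive variances $\sigma_{1l}^2$, $\sigma_l^2$ and $\sigma_{2l}^2$, respectively. Codes are as in Definition 2, subject to $\frac1n\sum_{l,i}\mathbb E[X_{jl,i}^2]\le P_j$ for $j=1,2$. The inequalities (1) remain valid.

### B. Upper Bound on the Perfect Secrecy Rate

**Theorem 2:** Every pair $(R,R_e)$ achievable over (6) satisfies

$$
R_e\le\max\sum_{l=1}^L\bigg[\mathcal C\Big(\frac{P_{1l}+\rho_{1l}P_{2l}+2\psi_l\sqrt{\rho_{1l}P_{1l}P_{2l}}}{\sigma_l^2}\Big)-\mathcal C\Big(\frac{P_{1l}+\rho_{2l}P_{2l}+2\psi_l\sqrt{\rho_{2l}P_{1l}P_{2l}}}{\sigma_{2l}^2}\Big)\bigg]. \tag{7}
$$

The maximum is over $\psi_l\in[-1,1]$ and $P_{jl}\ge0$ with $\sum_lP_{jl}\le P_j$, $j=1,2$.

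The $l$-th summand equals $I(X_l;Y_l)-I(X_l;Z_l)$ for centered jointly Gaussian inputs with powers $P_{1l},P_{2l}$ and correlation $\psi_l$. Thus (7) is exactly [1, Theorem 3]. The proof rests on the following lemma.

**Lemma 1:** Let $X=(X_1,X_2)^{\mathsf T}$ have finite second moments, let $a,b\in\mathbb R^2$, and let $\lambda>1$. Suppose that

$$
1+(a^{\mathsf T}v)^2\le\lambda\big(1+(b^{\mathsf T}v)^2\big)\quad\text{whenever } v_j^2\le\mathbb E[X_j^2],\ j=1,2. \tag{8}
$$

Then some real $\theta$ satisfies

$$
\mathbb E\big[(a^{\mathsf T}X-\theta\, b^{\mathsf T}X)^2\big]+(1-1/\lambda)\,\theta^2\le\lambda-1. \tag{9}
$$

*Proof:* Write $A=a^{\mathsf T}X$, $B=b^{\mathsf T}X$ and $t=1-1/\lambda$. Take the minimizer of the left side of (9), namely $\theta=\mathbb E[AB]/(\mathbb E[B^2]+t)$. Put $D=A-\theta B$, $d=\mathbb E[D^2]$ and $m=d+t\theta^2$. We must show $m\le\lambda-1$. The choice of $\theta$ gives

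$$
\mathbb E[DB]=t\theta,\qquad \mathbb E[DA]=d+\theta\,\mathbb E[DB]=m .
$$

If $d=0$, then $m=\mathbb E[DA]=0$. Otherwise $v=\mathbb E[DX]/\sqrt d$ is admissible in (8), by the Cauchy–Schwarz inequality. Multiplying (8) by $d$ gives $d+m^2\le\lambda(d+t^2\theta^2)$. Since $\lambda t=\lambda-1$, this reads $m^2\le(\lambda-1)m$. ∎

*Proof of Theorem 2:* Fix a code. Divide $Y_{l,i}$ by $\sigma_l$ and $Z_{l,i}$ by $\sigma_{2l}$, keeping the same symbols. Then

$$
Y_{l,i}=a_l^{\mathsf T}X_{l,i}+N_{l,i},\qquad Z_{l,i}=b_l^{\mathsf T}X_{l,i}+N_{2l,i},
$$

with unit-variance noises, $a_l=(1,\sqrt{\rho_{1l}})^{\mathsf T}/\sigma_l$ and $b_l=(1,\sqrt{\rho_{2l}})^{\mathsf T}/\sigma_{2l}$. Let $X_l=X_{l,T}$, where $T$ is an independent uniform time index. Let $v_l$ maximize

$$
r_l(v)=\frac{1+(a_l^{\mathsf T}v)^2}{1+(b_l^{\mathsf T}v)^2}
$$

over the rectangle $v_j^2\le\mathbb E[X_{jl}^2]$, $j=1,2$. Choose any $\lambda_l>r_l(v_l)$. As $r_l(0)=1$, we have $\lambda_l>1$, and Lemma 1 supplies $\theta_l$. Set $\phi_l=\theta_l/\lambda_l$. By (9), $\theta_l^2\le\lambda_l$, so $|\phi_l|<1$.

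The message and the inputs are independent of the noises $(\mathbf N,\mathbf N_2)$ at the destination and the eavesdropper. We may therefore make each pair $(N_{l,i},N_{2l,i})$ jointly Gaussian with correlation $\phi_l$, keeping different pairs independent. This changes neither $I(W;\mathbf Y)$ nor $I(W;\mathbf Z)$. By (9),

$$
\begin{aligned}
\frac1n\sum_i\mathbb E\big[(Y_{l,i}-\theta_lZ_{l,i})^2\big]
&=\mathbb E\big[(a_l^{\mathsf T}X_l-\theta_lb_l^{\mathsf T}X_l)^2\big]+1+\theta_l^2-2\theta_l^2/\lambda_l\\
&\le\lambda_l-\theta_l^2/\lambda_l=\lambda_l(1-\phi_l^2).
\end{aligned}\tag{10}
$$

Consequently,

$$
\begin{aligned}
I(W;\mathbf Y)-I(W;\mathbf Z)&\le I(W,\mathbf X;\mathbf Y|\mathbf Z)=h(\mathbf Y|\mathbf Z)-h(\mathbf N|\mathbf N_2)\\
&\overset{(a)}{\le}\sum_{l,i}\Big[h(Y_{l,i}-\theta_lZ_{l,i})-\tfrac12\log\big(2\pi e(1-\phi_l^2)\big)\Big]\\
&\overset{(b)}{\le}\frac n2\sum_l\log\lambda_l .
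\end{aligned}
$$

Here (a) uses the chain rule and the fact that conditioning cannot increase entropy. Step (b) uses the Gaussian maximum-entropy bound, the concavity of the logarithm and (10).

Let $\lambda_l\downarrow r_l(v_l)$. Put $P_{jl}=(v_l)_j^2$, and let $\psi_l=\pm1$ be the sign of $(v_l)_1(v_l)_2$, chosen arbitrarily if the product vanishes. Then $\frac12\log r_l(v_l)$ is the $l$-th summand of (7), and $\sum_lP_{jl}\le\sum_l\mathbb E[X_{jl}^2]\le P_j$. So for every code, $I(W;\mathbf Y)-I(W;\mathbf Z)$ is at most $n$ times the right side of (7). Now apply (1). ∎

**Remark 3:** Only $\psi_l=\pm1$ is needed. This agrees with the known optimality of beamforming toward a single-antenna receiver [7].

## IV. Conclusions

The DM outer bound of [1] fails in general because the relay can exploit noise that it shares with another receiver. Its inequalities hold for every DM channel under the chain (5), and under the original chain (4) when the relay noise is independent. The Gaussian upper bound, for independent noises, holds as stated and follows directly from one scalar regression.

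## Appendix I: Proof of Theorem 1

Take $V_{2l}$ constant and write $V_l=V_{1l}$. The second entry of each minimum in (3) is then at least the first, and we already know that $R_e\le R$. It remains to obtain

$$
R\le\sum_lI(V_l;Y_l),\qquad R_e\le\sum_l\big[I(V_l;Y_l|U_l)-I(V_l;Z_l|U_l)\big] \tag{11}
$$

with the required Markov chain.

**a) The two inequalities.** Fix a code. List the $nL$ slots $k=(l,i)$ in any order. Write $Y[k],Z[k]$ for the outputs in slot $k$, and set $U[k]=(Y[{<}k],Z[{>}k])$.

Turn $\mathbf Z$ into $\mathbf Y$ one slot at a time. Step $k$ changes the observation from $(U[k],Z[k])$ to $(U[k],Y[k])$. Adding the resulting changes in the information about $W$ gives

$$
I(W;\mathbf Y)-I(W;\mathbf Z)=\sum_k\big[I(W;Y[k]\mid U[k])-I(W;Z[k]\mid U[k])\big]. \tag{12}
$$

The chain rule also gives

$$
I(W;\mathbf Y)=\sum_kI(W;Y[k]\mid Y[{<}k])\le\sum_kI(W,U[k];Y[k]). \tag{13}
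$$

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $X_l,Y_l,Y_{1l},Z_l$ be the symbols in slot $(l,T)$, and define

$$
U_l=(T,U[l,T]),\qquad V_l=(W,U_l).
$$

The right side of (12) is $n$ times the second sum in (11). The right side of (13) is $n\sum_lI(V_l;Y_l|T)$, which is at most $n\sum_lI(V_l;Y_l)$ because $V_l$ determines $T$. By (1), both inequalities in (11) hold up to $o(1)$.

**b) The Markov chain.** Put $S_l=(X_l,Y_{1l})$ and factor

$$
p_l(y,y_1,z|x)=p_l(y_1|x)\,q_l(y,z|x,y_1).
$$

Neither encoder sees $\mathbf Y$ or $\mathbf Z$. Thus, in the joint law generated by the code, these outputs occur only in the factors $q_l$:

$$
p(w,\mathbf s,\mathbf y,\mathbf z)=p(w,\mathbf s)\prod_{l,i}q_l(y_{l,i},z_{l,i}|s_{l,i}).
$$

Given $S_{l,i}$, the pair $(Y_{l,i},Z_{l,i})$ is therefore independent of $W$ and of the outputs in all other slots. Its conditional law $q_l$ does not depend on $i$. Since $U_l$ is a function of $V_l$, this proves (5). By Definition 1, the outputs have law $p_l$ given $X_l$.

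The usual compactness argument, written out in Appendix II, removes the $o(1)$ terms. This proves part 1.

**c) Independent relay noise.** Under (2), the two marginals of $q_l(\cdot,\cdot|x,y_1)$ are $p_l(y|x)$ and $p_l(z|x)$. Hence the variables of part 1 satisfy

$$
p(u,v,x,y)=p(u,v,x)\,p_l(y|x),\qquad p(u,v,x,z)=p(u,v,x)\,p_l(z|x).
$$

Keep $(U_l,V_l,X_l)$ and draw all three outputs afresh from $p_l(\cdot|X_l)$. The new variables satisfy (4). The two laws just displayed are unchanged, and they determine (11). This proves part 2. ∎

## Appendix II: Passage to the Limit

We use Carathéodory's theorem: a convex combination of points in $\mathbb R^d$ is a convex combination of at most $d+1$ of them. Fix $l$, omit it from the notation, and let $S$ take $\nu$ values. Define

$$
g(u)=H(Y|V,U=u),\qquad \Delta(u)=I(V;Y|U=u)-I(V;Z|U=u).
$$

Because $V$ determines $U$, the two terms that this subchannel contributes to (11) are $H(Y)-\mathbb E[g(U)]$ and $\mathbb E[\Delta(U)]$. Keep $p(s|v)$ and $q$ fixed throughout.

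First, for each $u$, reweight $p(v|u)$ onto at most $\nu+2$ points while preserving the averages of $p(\cdot|v)$, $H(Y|V=v)$ and $H(Z|V=v)$. These are $(\nu-1)+2$ real quantities. This step preserves $p(s|u)$, $g(u)$ and $\Delta(u)$. Next, reweight $p(u)$ onto at most $\nu+2$ points while preserving the averages of $p(\cdot|u)$, $g(u)$ and $\Delta(u)$. The law of $S$ and both contributions to (11) are unchanged.

After relabeling, $V=(U,V')$ with $U,V'\in\{1,\dots,\nu+2\}$. The laws $p(u,v',s)$ now lie in a simplex that does not depend on $n$, so they converge along a subsequence, simultaneously for all $l$. The constraint $p(x,y_1)=p(x)p_l(y_1|x)$ is closed, and mutual information is continuous on finite alphabets. With outputs drawn from $q_l$, the limiting laws satisfy the channel law, (5) and (11) exactly. ∎

## References

[1] Z. H. Awan, A. Zaidi, and L. Vandendorpe, "Secure communication over parallel relay channel," *IEEE Trans. Inf. Forensics Security*, 2012; arXiv:1011.2115.

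[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, vol. 54, 2008; arXiv:cs/0612044.

[5] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[6] G. Kramer, "Teaching IT: An identity for the Gelfand-Pinsker converse," *IEEE Inf. Theory Soc. Newsletter*, vol. 61, 2011.

[7] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas I: The MISOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010; arXiv:0708.4219.

[8] S. Shafiee, N. Liu, and S. Ulukus, "Towards the secrecy capacity of the Gaussian MIMO wire-tap channel: The 2-2-1 channel," arXiv:0709.3541.

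[9] F. Oggier and B. Hassibi, "The secrecy capacity of the MIMO wiretap channel," arXiv:0710.1920.

[10] T. Liu and S. Shamai, "A note on the secrecy capacity of the multi-antenna wiretap channel," arXiv:0710.4105.

[11] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123. Springer, 2006.

[12] G. Bassi, P. Piantanida, and S. Shamai, "The wiretap channel with generalized feedback: Secure communication and key generation," arXiv:1507.07091.

[13] E. Ekrem and S. Ulukus, "Secrecy in cooperative relay broadcast channels," arXiv:0811.1317.
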